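# A Necessary and Sufficient Condition for Stable Certification of the Relative Pose, for Correspondences in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiable solvers for the Relative Pose problem (RPp) minimize the squared epipolar error through a semidefinite relaxation. These relaxations are tight on noiseless data, and they are expected to stay tight when the data are slightly perturbed. Existing analyses assume a unique, well-conditioned solution, and so leave out planar scenes, critical surfaces and pure rotation.

For noiseless correspondences in general position, this work determines exactly when some relaxation with data-independent constraints is tight on a neighborhood of the data matrix. One exists except in two cases: pure rotation, and motion perpendicular to a plane when an explicit fourth-order moment of the image points vanishes. In these cases an arbitrarily small fraction of mismatches defeats every such relaxation, whatever its size. For almost every pure rotation, with a field of view of at least 71° and enough random features, Gaussian noise alone causes failure with a probability that does not tend to zero with the noise level. For planar scenes whose homography has three distinct singular values, we prove that a known 15×15 relaxation is tight on a neighborhood.

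**Index Terms:** Relative Pose problem; optimality certification; local stability; sums of squares; degenerate configurations

## I. Introduction

The Relative Pose problem (RPp) asks for the rotation and the translation direction between two calibrated cameras, given $N$ correspondences. A standard formulation minimizes the squared epipolar error over the essential matrices [2]. This problem is non-convex, and several semidefinite relaxations have been designed to solve it with a certificate [3]–[7]. In experiments they are almost always reported to be *tight*, that is, their value equals the true minimum.

García-Salguero and González-Jiménez [1] approached this observation through a sufficient condition. It certifies a solution, up to a tolerance, from the smallest eigenvector of the data matrix. The condition always holds without noise, and in their experiments it weakens as the baseline shrinks or the scene approaches a plane. This raises the question of whether these configurations are hard only for that condition, or for every relaxation.

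The available theory does not decide this. The local stability results of Cifuentes *et al.* [8] assume a unique minimizer, and Zhao's analysis of the RPp [4] assumes a data matrix of rank eight. The results of Marshall [9] and Nie [10] on the moment hierarchy need nondegenerate minimizers. However, a planar scene has a data matrix of rank six and usually two exact solutions, a critical surface may have three, and these solutions can coalesce [11]. A pure rotation has a whole surface of solutions.

On the negative side, Brynte *et al.* [12] found non-tight instances of particular relaxations for other rotation problems. Scheiderer [13] showed that some convex semialgebraic sets have no semidefinite description at all. Neither result locates failures among two-view configurations.

### A. Contributions

We call a noiseless instance *stable* if some relaxation with data-independent constraints is tight for all nearby data matrices.

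- Theorem 3.1 classifies the stable instances among those in general position. There are exactly two unstable families, and both can be recognized from the data.
- Theorem 3.2 shows that, for almost every pure rotation with a wide field of view and enough random features, the probability of failure stays bounded away from zero as Gaussian noise vanishes.
- Theorem 3.3 shows that the relaxation built from the adjugate constraints of [6], [7] is tight near planar scenes whose homography has distinct singular values.

The proofs use several earlier ideas. The passage from an arbitrary relaxation to local sums of squares is due to Scheiderer and Hanselka [13]. Bounding the number of zeros of a sum of squares goes back to Hilbert [15]. Our gluing argument is in the spirit of Scheiderer's degree bounds for curves [14]. Section V uses the symmetric 4×4 model of essential matrices from [16].

### B. Notation

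We write $\mathbb S^n$ for the symmetric matrices of size $n$, $[t]_\times$ for the cross-product matrix, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $e=\mathrm{vec}(E)$. Norms are Euclidean or Frobenius. The symbol $\propto$ means equality up to a nonzero factor of either sign, and SOS stands for sum of squares. We identify $\mathbb R^2$ with $\mathbb C$ and write $x\in\mathbb R^3$ as $(\xi,\eta)\in\mathbb C\times\mathbb R$.

## II. The Relative Pose Problem and Its Relaxations

### A. Relative Pose problem

The set $\mathbb E=\{[t]_\times R: t\in\mathcal S^2,\ R\in \mathrm{SO}(3)\}$ consists of the matrices with singular values $(1,1,0)$. It is invariant under $\mathrm O(3)\times \mathrm O(3)$ and is a single orbit of $\mathrm{SO}(3)\times\mathrm{SO}(3)$. Hence it is a nonsingular compact algebraic set, of dimension five. The ideal of the cone over $\mathbb E$ is generated by the cubic equations [16]

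$$\det E=0,\qquad 2EE^TE=\|E\|^2E. \tag{1}$$

An *instance* is a list of pairs of unit vectors $(x_i,y_i)$. Its cost and its data matrix $Q\in\mathbb S^9$ are given by

$$f(E)=\frac1N\sum_{i=1}^N(y_i^TEx_i)^2=e^TQe,\qquad f^\star=\min_{E\in\mathbb E}f(E).$$

The instance is *noiseless* if $f^\star=0$. It is in *general position* if the following hold.

- **(G1)** The points $x_i$ lie on no cubic curve. In particular $N\ge10$.
- **(G2)** There are no image lines $\ell,\ell'$ such that, for every $i$, either $x_i\in\ell$ or $y_i\in\ell'$.
- **(G3)** If a rotation $R$ satisfies $y_i\propto Rx_i$ for all $x_i$ outside some line, then it does so for all $i$.

### B. Relaxations and stability

A *relaxation* is a set

$$\mathcal K=\{X\in\mathbb S^9:\ \mathrm{tr}X=2,\ L(X,z)\succeq0\text{ for some }z\}$$

that contains $ee^T$ for every $E\in\mathbb E$. Here $L$ is an affine symmetric matrix function of any size, independent of the data. The relaxation is tight at $Q$ if $\inf_{\mathcal K}\mathrm{tr}(QX)=f^\star$. This definition covers the relaxations in [1], [3]–[6]. It does not cover constraints built from the data.

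Two examples are used below.

1. The *moment relaxation* $\mathcal K_m$ [17] is the set of matrices $\mathcal L(ee^T)$, where $\mathcal L$ is a linear functional on the polynomial functions of degree at most $2m$ on $\mathbb E$, nonnegative on squares of polynomials of degree at most $m$, with $\mathcal L(1)=1$. It is tight whenever $f-f^\star$ is a sum of such squares on $\mathbb E$.

2. With $q=R^Tt$ we have, on $\mathbb E$ (see [6], [7]),
$$\begin{bmatrix}tt^T&tq^T\\ qt^T&qq^T\end{bmatrix}=\begin{bmatrix}\frac12\|E\|^2I-EE^T&\mathrm{adj}(E)^T\\ \mathrm{adj}(E)&\frac12\|E\|^2I-E^TE\end{bmatrix}=:\Omega(ee^T),$$
where $\Omega$ is linear. Shor's relaxation of these constraints is the 15×15 program
$$\mathcal K_{\rm adj}=\{X:\ X\succeq0,\ \Omega(X)\succeq0,\ \mathrm{tr}X=2\}.$$

**Lemma 2.1** (after [13, Prop. 3.2]). For each relaxation there is a finite-dimensional space $U$ of functions on $\mathbb E$, analytic on a dense open semialgebraic set $\mathbb E_U$, such that tightness implies that $f-f^\star$ is an SOS of elements of $U$.

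*Proof.* Restrict $L$ to the affine hull of the feasible set and remove its common kernel, so that it becomes strictly feasible. If the relaxation is tight, semidefinite duality gives $\mathrm{tr}(QX)-f^\star=\mathrm{tr}(ZL(X,z))$ on that hull, for some $Z\succeq0$. Choose a semialgebraic feasible lift $z(E)$ of $ee^T$, and let $U$ be spanned by the entries of $L(ee^T,z(E))^{1/2}$. Then $f-f^\star=\|Z^{1/2}L^{1/2}\|^2$. Semialgebraic functions are analytic outside a semialgebraic set of smaller dimension. ∎

## III. A Necessary and Sufficient Condition for Stability

An instance is *homographic* if $y_i\propto Hx_i$ for an invertible $H$, as happens for planar scenes. It is a *pure rotation* if $H$ can be chosen orthogonal. For a homographic instance, define a functional on quartic forms by

$$\Lambda(F)=\frac1N\sum_i\frac{F(x_i)}{\|Hx_i\|^2},\qquad\text{so that}\qquad f(E)=\Lambda\big((x^TH^TEx)^2\big). \tag{2}$$

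We call a functional *positive* if it is positive on the square of every nonzero real quadratic form. The functional (2) is positive when the $x_i$ lie on no conic.

Given a positive $\Lambda$ and a unit vector $a$, take orthonormal coordinates with $a=e_3$. There is a unique complex quadratic form

$$\pi=\xi^2+\alpha|\xi|^2+\beta\xi\eta+\gamma\bar\xi\eta\quad\text{with}\quad \Lambda(\pi|\xi|^2)=\Lambda(\pi\xi\eta)=\Lambda(\pi\bar\xi\eta)=0. \tag{3}$$

We call the axis $a$ *umbilic* if $\Lambda(\pi^2)=0$. Rotating the coordinates about $a$ by an angle $\theta$ multiplies $\Lambda(\pi^2)$ by $e^{-4i\theta}$, so this condition does not depend on the coordinates.

An *umbilic approach* is a homographic instance in which $H$ has exactly two distinct singular values, and the right singular vector of the simple one is umbilic. Physically, the camera moves along the normal of a plane, and that normal is umbilic. This occurs, for example, when the features have a rotational symmetry of order three, or at least five, about the direction of motion.

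We can now state the main results.

**Theorem 3.1 (Stability condition).** Consider a noiseless instance in general position, with data matrix $Q_0$.

(a) If it is neither a pure rotation nor an umbilic approach, then some $\mathcal K_m$ is tight on a neighborhood of $Q_0$ in $\mathbb S^9$.

(b) Otherwise, for every relaxation and every $\varepsilon>0$ there is a non-tight instance made of equally many copies of each original correspondence, together with a fraction at most $\varepsilon$ of other pairs.

**Corollary 3.1.1.** Take a compact set of data matrices as in (a). A single $\mathcal K_m$ is tight on an open neighborhood of this set. On that neighborhood, every optimal $X$ is a convex combination of the matrices $ee^T$ of global minimizers.

*Proof.* The sets $\mathcal K_m$ decrease with $m$, so compactness gives the first claim. By tightness on an open set, an optimal $X$ is a supergradient of the concave function $Q\mapsto f^\star$. Its supergradients are exactly the stated convex combinations. ∎

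**Theorem 3.2 (Pure rotation with Gaussian noise).** Let the $x_i$ be uniform on a spherical cap of opening angle greater than $2\arctan(1/\sqrt2)\approx70.5^\circ$. Let $y_i\propto R(x_i+\sigma n_i)$, where the $n_i$ are standard Gaussian in $\mathbb R^3$ and all variables are independent. For every relaxation and almost every $R\in\mathrm{SO}(3)$ there is $N_0$ such that, for each $N\ge N_0$,

$$\liminf_{\sigma\to0}\ \Pr(\text{the relaxation is not tight})>0 .$$

Since $\mathcal K_m$ and $\mathcal K_{\rm adj}$ are rotation invariant, for them this holds for every $R$.

**Theorem 3.3 (Planar scenes).** Consider a homographic instance whose $x_i$ lie on no conic and whose $H$ has three distinct singular values. Then $\mathcal K_{\rm adj}$ is tight on a neighborhood of its data matrix.

This section proves Theorem 3.1. Sections IV and V prove the other two theorems.

### A. The zeros of a noiseless cost

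By symmetry, any zero of $f$ can be moved to $E_0=[e_3]_\times$. Near $E_0$, each element of $\mathbb E$ is a positive multiple of a unique matrix

$$\begin{bmatrix}A&b\\ c^T&d\end{bmatrix},\qquad A\xi=P\xi+S\bar\xi,\quad P=i+p,$$

with $p,d\in\mathbb R$ and $b,c,S\in\mathbb C$. The first equation in (1), and the antilinear part of the upper-left block of the second, read

$$d=c^TA^{-1}b,\qquad (4|P|^2-d^2)\,S=-(\bar Pb^2+Pc^2+d\,bc). \tag{4}$$

Hence $(p,b,c)$ are analytic coordinates on $\mathbb E$, and the tangent space at $E_0$ is $S=d=0$.

**Lemma 3.1.** For a noiseless instance in general position, one of the following holds.

(i) The cost has finitely many zeros on $\mathbb E$, and its Hessian has corank at most one at each of them.

(ii) After orthogonal changes of coordinates, the instance is homographic with $H=\mathrm{diag}(1,1,h)$. If $h^2\neq1$, the only zeros are $\pm E_0$.

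*Proof.* View $K=\ker Q$ as a space of matrices. By (G2), it contains no matrix of rank one. The kernel of the Hessian at a zero is the intersection of $K$ with the tangent space.

*Case $\dim K\le2$.* The tangent space is orthogonal to the zero itself, so the corank is at most one. Suppose there are infinitely many zeros. Then $K$ is a plane on which the cubics (1) vanish. It is spanned by $E_0$ and a tangent vector $(p,b,c)$, and (4) along this direction gives $b^2=c^2$ and $p(b^2+c^2)=0$.

If $c=0$, then $K$ contains $[e_3]_\times$ and $\mathrm{diag}(1,1,0)$. For each $i$, one of $x_i,y_i$ is then $\pm e_3$, against (G2).

Otherwise $p=0$ and $b=\pm c$. After a reflection if necessary, $K=\{[t]_\times:t\perp\nu\}$ for some $\nu\ne0$. Then $y_i\propto x_i$ unless $x_i\perp\nu$. By (G3) the instance is a pure rotation, so $\dim K\ge3$, a contradiction.

*Case $\dim K\ge3$.* Let $K'\subset K$ have basis $E_1,E_2,E_3$. These matrices have no common left null vector $y_0$. Indeed, on the plane $y_0^\perp$ the cubic $a\mapsto\det[E_1^Ta,E_2^Ta,E_3^Ta]$ would have a nontrivial real zero, which gives an element of $K'$ of rank one.

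Put $M(x)=[E_1x,E_2x,E_3x]$. Its determinant vanishes at every $x_i$, hence identically by (G1). Its generic rank is two, because $E_1$ and $E_2$ are not proportional and have rank at least two.

Thus $\mathrm{adj}\,M(x)$ is a polynomial multiple of $s(x)y(x)^T$, where $s$ and $y$ are homogeneous vectors, each with coprime entries, satisfying $Ms=0$ and $y^TM=0$. Neither is constant, and $\mathrm{adj}\,M$ is quadratic. Therefore $y=Hx$ with $\operatorname{rank}H\ge2$, and $H^TE$ is skew for all $E\in K'$.

If $H$ had rank two, these skew matrices would span at most a line. Some nonzero $E\in K'$ would then satisfy $H^TE=0$ and have rank one. So $H$ is invertible, $K'=\{H^{-T}[s]_\times\}$, and $y_i\propto Hx_i$.

*Homographic instances.* This last step uses only that $\Lambda$ is positive. By (2), $K=\{H^{-T}[s]_\times: s\in\mathbb R^3\}$. Move a zero to $E_0$. Skewness of $H^TE_0$ gives

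$$H\propto\begin{bmatrix}I_2&0\\ n^T&h\end{bmatrix}.$$

Scale $H$ to equal this matrix. If $n\ne0$, then $H^TH-I$ has a positive, a zero and a negative eigenvalue, so $H$ has three distinct singular values. A tangent vector $(p,b,c)$ has residual

$$x^TH^TEx=p|\xi|^2+\eta\,(b+hc)\cdot\xi+(n\cdot\xi)(c\cdot\xi).$$

This vanishes identically only if $p=b=c=0$, so the zero is nondegenerate.

If $n=0$, then $H=\mathrm{diag}(1,1,h)$ has a repeated singular value. Hence the alternative is the same for all zeros. When $n=0$ and $h^2\ne1$, the right kernel of every zero is the simple singular direction $e_3$ of $H$. Since $H^{-T}[s]_\times$ has kernel $s$, the zeros are $\pm E_0$. ∎

We now expand the cost in case (ii). Put $\delta=b+hc$. Give $c$ weight one and $p,\delta$ weight two, and write $O_k$ for terms of weight at least $k$. From (2) and (4),

$$f=(1+O_2)\Lambda(r^2),\qquad r=p|\xi|^2+\eta\,\mathrm{Re}(\bar\delta\xi)+\mathrm{Re}(\bar S\xi^2)+h\,d\,\eta^2, \tag{5}$$

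$$S=\kappa c^2-\tfrac{ih}2c\delta+O_4,\qquad d=\mathrm{Im}(\bar c\delta)+O_4, \tag{6}$$

with $\kappa=i(h^2-1)/4$.

**Lemma 3.2.** Let $f$ satisfy (5) and (6), with $\Lambda$ positive and any $\kappa\neq0$, $h\ne0$. There are analytic coordinates $(w,c)\in\mathbb R^3\times\mathbb C$ in which

$$f=\|w\|^2+\varphi_4(c)+\varphi_5(c)+\cdots,$$

where the omitted terms depend only on $c$. On $w=0$ we have $p,\delta=O(|c|^2)$ and $r=\mathrm{Re}(\bar\kappa\bar c^2\pi)+O(|c|^3)$. Moreover:

(a) If $\Lambda(\pi^2)\ne0$, then $\varphi_4$ is positive definite and has four distinct complex roots.

(b) If $\Lambda(\pi^2)=0$, then $\varphi_4$ is a positive multiple of $|c|^4$. After an arbitrarily small change of $\Lambda$ that keeps $\Lambda(\pi^2)=0$, the coefficient of $\bar c^5$ in $\varphi_5$ is nonzero.

*Proof.* The parts of $r$ of weights two and three are

$$r_2=p|\xi|^2+\eta\,\mathrm{Re}(\bar\delta\xi)+\mathrm{Re}(s\xi^2),\qquad r_3=\mathrm{Re}\big(\tfrac{ih}2\bar c\bar\delta\xi^2\big)+h\eta^2\,\mathrm{Im}(\bar c\delta),$$

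where $s=\bar\kappa\bar c^2$. By (3), $\Lambda(r_2^2)$ is minimized over $(p,\delta)$ when

$$r_2=\mathrm{Re}(s\pi),\qquad \bar\delta=s\beta+\bar s\bar\gamma .$$

The Morse lemma with parameter $c$ gives the coordinates, with $\varphi_4=\Lambda(r_2^2)$ and $\varphi_5=2\Lambda(r_2r_3)$ evaluated at this minimizer. Thus

$$\varphi_4=\tfrac12|s|^2\Lambda(|\pi|^2)+\tfrac12\mathrm{Re}\big(s^2\Lambda(\pi^2)\big).$$

Since $\mathrm{Re}(s\pi)\not\equiv0$ for $s\ne0$, positivity gives $|\Lambda(\pi^2)|<\Lambda(|\pi|^2)$. Viewing $\varphi_4$ as a quadratic form in $(c^2,\bar c^2)$ proves (a) and the first claim of (b).

To find the coefficient of $\bar c^5$, treat $c$ and $\bar c$ as independent and set $c=0$. Then

$$r_2=\tfrac12s\pi,\qquad r_3=\bar cs\big(\tfrac{ih}4\beta\xi^2+\tfrac h{2i}\gamma\eta^2\big).$$

Since $\Lambda(\pi\xi^2)=\Lambda(\pi^2)=0$, the coefficient equals $h\bar\kappa^2\gamma\,\Lambda(\pi\eta^2)/(2i)$.

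The moments $\mu_{jk}=\overline{\mu_{kj}}=\Lambda(\xi^j\bar\xi^k\eta^{4-j-k})$ are free coordinates for $\Lambda$. By (3), the quantities $\gamma\Lambda(\pi\eta^2)$ and $\Lambda(\pi^2)-\mu_{40}$ are rational functions of the moments other than $\mu_{40},\mu_{04}$. The first is not identically zero: for $\mu_{11}=\mu_{22}=\mu_{30}=1$, $\mu_{20}=\frac12$ and $\mu_{10}=\mu_{21}=\mu_{31}=0$, it equals $-\frac43\cdot\frac12$. We can therefore perturb those moments to make it nonzero, and then adjust $\mu_{40}$ to restore $\Lambda(\pi^2)=0$. ∎

### B. Sufficiency

Call a zero *tame* if, in analytic coordinates, the function is $\|w\|^2+\varphi(z)$, where $\varphi$ is either $z^{2l}$ in one real variable or a positive definite binary quartic with distinct complex roots.

By the splitting lemma, the zeros in Lemma 3.1(i) are tame. So are those in Lemma 3.2(a). Indeed, the Milnor algebra of such a quartic vanishes above degree four, so a change of coordinates removes the higher terms [18, §12]. Theorem 3.1(a) therefore follows by applying the next lemma to $f-f^\star$.

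**Lemma 3.3.** Let $f_0$ be a polynomial of degree at most two that is nonnegative on $\mathbb E$ and has finitely many zeros, all tame. There is $m$ such that every nearby polynomial of degree at most two that is nonnegative on $\mathbb E$ is, on $\mathbb E$, an SOS of polynomials of degree at most $m$.

*Proof.* It suffices to show that each sequence of nonnegative $f_k\to f_0$ has a subsequence with SOS representations of bounded degree.

*Step 1: local squares.* Fix a zero. The monomials of degree at most $\deg\varphi$ span its Milnor algebra. By the versality theorem [18, §8], every $f$ near $f_0$ therefore has the form

$$f=\|w\|^2+P_f(z),\qquad \deg P_f\le\deg\varphi,\quad P_{f_0}=\varphi,$$

on a fixed neighborhood of the zero. Both the polynomial $P_f$ and the coordinates $(w,z)$ depend analytically on $f$.

For large $k$, the polynomial $P_{f_k}$ is nonnegative on a fixed ball. It is positive outside that ball, since it is close to the definite form $\varphi$. It is univariate or a bivariate quartic, so by Hilbert's theorem [15] it equals $\sum_{j=1}^3(h_j^{(k)})^2$ with $\deg h_j^{(k)}\le\frac12\deg\varphi$. These polynomials are bounded. After passing to a subsequence, $h^{(k)}\to h^{(0)}$ at every zero.

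Let $\lambda$ collect the coefficients of $f-f_0$ and of all the $h-h^{(0)}$. Our sequence gives points $\lambda_k\to0$. Let $\mathfrak n$ be the ideal of convergent series in $\mathbb R\{\lambda\}$ that vanish at $\lambda_k$ for all large $k$. Define

$$\mathcal P=\mathbb R\{\lambda\}/\mathfrak n,\qquad \mathcal A=\mathcal P\otimes\mathbb R[\mathbb E],\qquad \mathcal O=\prod_o\mathcal O_o .$$

Here $o$ runs over the zeros of $f_0$, and $\mathcal O_o$ is the ring of analytic germs in $(E,\lambda)$ at $(o,0)$, modulo $\mathfrak n$. In $\mathcal O$ we have $f=\sum g_i^2$, where at each zero the $g_i$ list the coordinates $w$ and the functions $h_j(z)$, padded with zeros.

*Step 2: from analytic to polynomial.* Let $\mathfrak g=(g_i)\subset\mathcal O$. At $\lambda=0$ this ideal contains the partial derivatives of $f_0$, so it has finite codimension there. By the Weierstrass finiteness theorem, each $\mathcal O/\mathfrak g^j$ is a finite $\mathcal P$-module. Polynomials realize arbitrary finite jets at the zeros, so Nakayama's lemma shows that $\mathcal A\to\mathcal O/\mathfrak g^j$ is onto.

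Let $\mathfrak c\subset\mathcal A$ be the preimage of $\mathfrak g$. Choose $\tilde g_i\in\mathcal A$ with $\tilde g_i\equiv g_i$ modulo $\mathfrak g^2$. These elements lie in $\mathfrak c$ and generate $\mathfrak g$ by Nakayama's lemma. Hence $\mathfrak c\mathcal O=\mathfrak g$.

We claim that $\mathcal A/\mathfrak c^j\cong\mathcal O/\mathfrak g^j$ for all $j$. Only injectivity remains to be shown. Since $\mathcal A/\mathfrak c\cong\mathcal O/\mathfrak g$, the maximal ideals containing $\mathfrak c$ are those of the points $(o,0)$. At each of them, the map from the localization of $\mathcal A$ to $\mathcal O_o$ induces an isomorphism of completions. It is therefore faithfully flat, which proves the claim.

In particular $\mathfrak c=(\tilde g_i)+\mathfrak c^2$. Let the vector $v$ list the $\tilde g_i$ and finitely many generators of $\mathfrak c^2$. Its entries generate $\mathfrak c$, and $f-\|v\|^2\in\mathfrak c^3$ by the claim. Hence

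$$f=v^TGv\quad\text{in }\mathcal A,$$

where $G$ is symmetric and $G-I$ has entries in $\mathfrak c$.

Evaluate this identity at $\lambda_k$, for large $k$, and at $\lambda=0$. We obtain polynomial identities $f_k=v_k^TG_kv_k$ on $\mathbb E$, of bounded degree, with $(v_k,G_k)\to(v_0,G_0)$. Moreover $G_0=I$ at the zeros of $f_0$.

*Step 3: global positivity.* Put $G_k'=G_k+\tau(\|v_k\|^2I-v_kv_k^T)$, so that still $f_k=v_k^TG_k'v_k$. Near the zeros, $G_0\succ0$. On the remaining compact set, $v_0^TG_0v_0=f_0>0$, and the added matrix is positive semidefinite with kernel $\mathbb Rv_0$. Hence, for large $\tau$, there is $\varepsilon>0$ with $G_0'\succ\varepsilon I$ on $\mathbb E$.

A symmetric polynomial matrix that is positive definite on an algebraic subset of a sphere equals $B^TB$ there, for some polynomial matrix $B$ [19]. Apply this to $G_0'-\varepsilon I$.

It remains to treat $G_k'-G_0'+\varepsilon I$, whose degree is at most some fixed $D$. On $\mathbb E$ we have $1=3^{-D}(1+\|e\|^2)^D$. So $\varepsilon I$ has a positive definite Gram matrix in the monomials of degree at most $D$, and the same holds for $G_k'-G_0'+\varepsilon I$ when $k$ is large. Thus $G_k'$, and with it $f_k$, is an SOS of bounded degree. ∎

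### C. Necessity

The obstruction is a count. Near an umbilic approach the cost can have five global minimizers, whereas a certificate can vanish at no more than four of them.

**Lemma 3.4.** Let $\mathcal Q$ be a finite-dimensional space of analytic functions on a manifold. Suppose that $F_0\in\mathcal Q$ has a zero $o$ with the following properties.

1. In coordinates $(w,z)\in\mathbb R^3\times\mathbb C$ at $o$, we have $F_0=\|w\|^2+\varphi(z)$, where $\varphi=|z|^4+\varphi_5+\cdots$ and the coefficient of $z^5$ is nonzero.
2. Among the restrictions of $\mathcal Q$ to $w=0$, the lowest-order terms include every linear form, every quadratic form, and a cubic form with any prescribed coefficient of $z^3$.
3. Each $F\in\mathcal Q$ near $F_0$ has a global minimizer that tends to $o$ as $F\to F_0$.

Let $U$ be a finite-dimensional space of functions analytic near $o$. Then there are $F\in\mathcal Q$ arbitrarily close to $F_0$ such that $F-\min F$ is not an SOS of elements of $U$ near $o$.

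*Proof.* *Five minimizers.* Take $\psi\in\mathcal Q$ equal to $|z|^2+O(|z|^3)$ on $w=0$, and $\psi_k\in\mathcal Q$ of order at least $k$ there. Put

$$F_\rho=F_0-2\rho^2\psi+\rho^2\psi_3+\rho^3\psi_2+\rho^4\psi_1 .$$

Let $\Phi_\rho(z)$ be the minimum of $F_\rho$ over small $w$. It differs from $F_\rho(0,z)$ by $\rho^4$ times an analytic function. Hence

$$\Phi_\rho(z)-\Phi_\rho(0)+\rho^4=(|z|^2-\rho^2)^2+O\big((|z|+\rho)^5\big).$$

The global minimizers near $o$ therefore satisfy $|z|/\rho\to1$. For $z=\rho\zeta$, the right-hand side equals

$$\rho^4(|\zeta|^2-1)^2+\rho^5B(\zeta)+O(\rho^6).$$

Here $B$ is the sum of $\varphi_5$, a fixed cubic form, the degree-$k$ parts of the $\psi_k$, and a linear form that depends only on $\psi$ and $\psi_3$.

On the unit circle, $\varphi_5$ contains only the harmonics 1, 3 and 5. Choose $\psi_3$ to cancel the third harmonic of $B$. Letting $\psi_1,\psi_2$ vary in affine families, we obtain

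$$B(e^{i\theta})=\mathrm{Re}\big(ae^{5i\theta}+b_1e^{i\theta}+b_2e^{2i\theta}\big),$$

with $a\ne0$ fixed and $b=(b_1,b_2)\in\mathbb C^2$ free.

Minimize over $|\zeta|$ near 1 and divide by $\rho^5$. The result is analytic in $(\theta,\rho,b)$ and equals $B(e^{i\theta})$ at $\rho=0$. At $\rho=0$, $b=0$ it has five equally spaced nondegenerate minima.

At these five points the harmonics 1 and 2 span all vectors with zero sum. So the differences of the five minimum values have an invertible derivative in $b$. The implicit function theorem gives $b(\rho)\to0$ that keeps the five values equal. Thus $F_\rho$ has five distinct global minimizers tending to $o$.

*At most four zeros.* Suppose that $F_\rho-\min F_\rho=\sum g_{i,\rho}^2$ with $g_{i,\rho}\in U$, along a sequence $\rho\to0$. We may use $\dim U$ squares. Integrating over a small ball bounds the $g_{i,\rho}$, so along a subsequence $g_{i,\rho}\to g_i$ and $F_0=\sum g_i^2$.

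Give $w$ weight two and $z$ weight one. Each $g_i$ has weight at least two. Write its weight-two part as $a_i^Tw+q_i(z)$. Comparing terms gives

$$\sum a_ia_i^T=I,\qquad\sum a_iq_i=0,\qquad\sum q_i^2=|z|^4 .$$

So the span of these parts contains $w_1,w_2,w_3$ and every $q_i$.

The real quadratic forms $q_i$ have no common complex root. Such a root would be a root of $|z|^4$, and then every $q_i$ would be a multiple of $|z|^2$. Restricting to $w=0$ would make $\varphi_5$ divisible by $|z|^2$, against property 1.

Therefore five linear combinations of the $g_i$ have leading parts $w_1,w_2,w_3,q,q'$, with $q,q'$ coprime quadratic forms. Their common complex zero at $o$ is isolated and has multiplicity four [18, §12]. By conservation of multiplicity [18, §5], the same combinations of the $g_{i,\rho}$ have at most four common zeros near $o$. But they vanish at all five minimizers, a contradiction. ∎

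We now prove Theorem 3.1(b). Fix a relaxation. Let $\mathcal Q$ be the span of the functions $(y^TEx)^2$, identified with their matrices, and let $\mathcal N\subset\mathcal Q$ be the set where the relaxation is not tight. This set is open, because $f^\star$ is continuous and the relaxed value is upper semicontinuous. It is also invariant under positive scaling and under adding multiples of $I_9$.

*Umbilic approaches.* Let $H=\mathrm{diag}(1,1,h)$ with $h^2\neq0,1$, and let $\Lambda$ be any positive functional for which $e_3$ is umbilic. The function (2) lies in $\mathcal Q$, because point evaluations span the functionals on quartics. We claim that it lies in $\overline{\mathcal N}$.

By Lemma 3.2(b) and a small change of $\Lambda$, we may assume property 1, with $z$ a multiple of $c$. Property 3 holds because the only zeros are $\pm E_0$ and all costs are even.

For property 2, polarization shows that $\mathcal Q$ contains all products $(y^TEx)(y'^TEx)$. On $w=0$ we have $e_3^TEx=\mathrm{Re}(\bar c\xi)+O(|c|^3)$. We use three families.

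- For $x=(\xi,0)$ and $y=(i\xi,0)$, the product $(e_3^TEx)(y^TEx)$ starts with $|\xi|^2\mathrm{Re}(\bar c\xi)$. This gives all linear forms.
- The squares $(e_3^TEx)^2$ start with $\mathrm{Re}(\bar c\xi)^2$, and these span the quadratic forms.
- The product $(e_3^TEx)(x^TH^TEx)$ starts with $\mathrm{Re}(\bar c\xi)\,\mathrm{Re}(\bar\kappa\bar c^2\pi(x))$. Its coefficient of $\bar c^3$ is $\bar\kappa\xi\pi(x)/4$. These numbers span $\mathbb C$ over $\mathbb R$, because $\xi\pi$ contains the monomial $\xi^3$ but not $\bar\xi^3$.

Small rotations of the two cameras preserve $\mathcal Q$ and move the zero into $\mathbb E_U$. Lemmas 2.1 and 3.4 then prove the claim.

*Pure rotations.* Take $H=I$. Every positive $\Lambda$ has an umbilic axis. Otherwise, the positively oriented frames for which $\Lambda(\pi^2)$ is real and positive would form a four-sheeted covering of the sphere of axes. The sphere is simply connected, so this covering would have a section. That section would give a nowhere vanishing tangent field on $\mathcal S^2$, which is impossible.

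Choose coordinates in which $e_3$ is umbilic. Keep $\Lambda$ fixed and replace $H$ by $\mathrm{diag}(1,1,h)$ with $h\to1$. By the previous claim, $Q_0\in\overline{\mathcal N}$.

*Realization by correspondences.* In both cases there are $Q_k\in\mathcal N$ with $Q_k\to Q_0$. The matrix $I_9/9$ is the mean data matrix of a uniformly random pair. It is therefore interior, within $\mathcal Q$, to the convex cone generated by single pairs.

Hence $Q_k-Q_0+\varepsilon_kI_9$ lies in that cone for some $\varepsilon_k\to0$. The matrix $Q_k+\varepsilon_kI_9\in\mathcal N$ is thus $Q_0$ plus finitely many pairs whose total weight tends to zero. Since $\mathcal N$ is open, the weights can be taken rational. Clearing denominators gives the required instance and completes the proof of Theorem 3.1. ∎

## IV. Pure Rotation under Gaussian Noise

To prove Theorem 3.2, we show that the obstruction survives in the limit $\sigma\to0$. Center the cap at $e_3$ and write $E=R[t]_\times\exp(\sigma[\omega]_\times)$, with $(t,\omega)\in\mathcal S^2\times\mathbb R^3$. For fixed $(x_i,n_i)$, the cost $f_\sigma$ satisfies, uniformly on compact sets,

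$$\frac{f_\sigma}{\sigma^2}\to F=\frac1N\sum_iF_{x_i,n_i},\qquad F_{x,n}=\big(n\cdot(t\times x)+x\cdot(t\times(\omega\times x))\big)^2 . \tag{7}$$

Almost surely the $x_i$ lie on no conic. The noiseless cost $f_0$ then vanishes exactly on the surface $\{R[t]_\times\}$. It grows quadratically away from this surface, since $x\cdot(t\times(\omega\times x))$ is a nonzero quadratic form in $x$ when $\omega\neq0$. As $|\sqrt{f_\sigma}-\sqrt{f_0}|=O(\sigma)$, the minimizers of $f_\sigma$ have bounded $\omega$. Hence $f_\sigma^\star/\sigma^2\to\min F$.

Let $\mathcal Q'$ be the span of the $F_{x,n}$ with $x$ in the cap and $n\in\mathbb R^3$. By analyticity it contains $F_{x,n}$ for all unit $x$, so it is rotation invariant. It also contains all quadratic forms in $t$, and hence the constants.

### A. An umbilic function in the limit

Let $\Lambda$ be the average over the cap. It is positive, and $e_3$ is umbilic by symmetry. Let $r$ be the expression inside the square in (7) for $n=\eta e_3$, and put $F_0=\Lambda(r^2)$.

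Write $t=(\tau,t_3)$ and $\omega=(\omega',\omega_3)$. Then $r$ has the form (5) with $h=1$ and

$$S=\tfrac12\tau\omega',\quad \delta=(i+\omega_3)\tau+t_3\omega',\quad d=-\mathrm{Re}(\bar\tau\omega'),\quad p=-t_3\omega_3+\tfrac12d .$$

So $F_0$ vanishes only at $(\pm e_3,0)$. In the chart $t_3=1$, with $c=i\tau$, we get $\omega'=\delta-c+O_3$. Hence (6) holds with $\kappa=i/2$, and Lemma 3.2(b) applies.

Property 2 of Lemma 3.4 follows as before, using the quadratic forms in $t$ and the products $(e_3\cdot(t\times x))\,r(x)\in\mathcal Q'$. Property 3 holds because functions near $F_0$ are even in $t$ and uniformly coercive in $\omega$.

Next, we show that $F_0+1$ is interior to the convex cone $\mathcal C\subset\mathcal Q'$ generated by the $F_{x,n}$ with $x$ in the cap. Draw $x$ uniformly and put $n=\eta e_3+n'$. Here $n'$ is a centered nonsingular Gaussian whose covariance depends on $x$ and respects the symmetry of the cap. The mean of $F_{x,n}$ is $F_0+t^TMt$, where

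$$M=\mathbf E\big[(x\times n')(x\times n')^T\big]=\mathrm{diag}(m_1,m_1,m_3).$$

Noise along the meridians gives $m_1>m_3$. Noise along the parallel at polar angle $\theta$ gives $m_3/m_1=2\tan^2\theta$, which exceeds 1 near the rim by our assumption on the cap. These strict inequalities persist for nearby nonsingular covariances, so a positive combination gives $M=I$. Thus $F_0+1$ is the mean of a law with full support, and it is interior to $\mathcal C$.

### B. Failure on an open set of samples

For almost every $R$, the set of $t$ with $R[t]_\times\in\mathbb E_U$ is dense in $\mathcal S^2$. Change $\Lambda$ as in Lemma 3.2(b), and rotate slightly. We may then assume that $F_0$ satisfies the hypotheses of Lemma 3.4 at a point $o=(t_0,0)$ with $R[t_0]_\times\in\mathbb E_U$, and that $F_0+1$ is still interior to $\mathcal C$.

Near $R[t_0]_\times$, choose a basis $u_j$ of $U$ adapted to the filtration by order of vanishing along $\{R[t]_\times\}$. If $k_j$ is the order of $u_j$, then

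$$\sigma^{-k_j}u_j\big(R[t]_\times\exp(\sigma[\omega]_\times)\big)\to u_j'(t,\omega) \tag{8}$$

uniformly on a small ball about $o$. The limits are analytic and linearly independent. Let $U'$ be their span.

Let $\mathcal N'$ be the set of $F\in\mathcal Q'$, with positive definite quadratic part in $\omega$, such that $F-\min F$ is not an SOS of elements of $U'$ on that ball. The SOS cone is closed, so $\mathcal N'$ is open. It is also invariant under positive scaling and under adding constants.

By Lemma 3.4, $\mathcal N'$ meets $\mathcal C$. Rounding weights to multiples of $1/N$ shows that, for all large $N$, the function $F$ in (7) lies in $\mathcal N'$ for a nonempty open set of samples $(x_i,n_i)$. This event has positive probability.

For almost every sample in this event, the relaxation is not tight for any sufficiently small $\sigma$. Otherwise, by Lemma 2.1, $(f_\sigma-f_\sigma^\star)/\sigma^2$ would have a positive semidefinite Gram matrix in the rescaled basis (8), along a sequence $\sigma\to0$. Integration over the ball bounds these matrices. A limit of them would represent $F-\min F$ as an SOS from $U'$, which is excluded. Fatou's lemma now gives Theorem 3.2. ∎

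## V. Planar Scenes: The Adjugate Relaxation Suffices

Theorem 3.1 does not specify the level $m$. We now prove Theorem 3.3, which needs only $\mathcal K_{\rm adj}$.

### A. Quaternion coordinates

Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the imaginary ones. Write $u\circ v=uv^T+vu^T$. The linear map

$$u\circ v\ \longmapsto\ \big(x\mapsto\tfrac12(vx\bar u+ux\bar v)\big)$$

identifies the space $V$ of traceless matrices in $\mathbb S^4$ with $\mathbb R^{3\times3}$. It identifies the cone over $\mathbb E$ with the matrices of rank at most two (cf. [16]). For orthonormal $u,v$ the image is $[t]_\times R$, with $Rx=ux\bar u$, $t=v\bar u$ and $q=\bar uv$.

Thus $(t,q)$ is an invertible linear function of the Plücker coordinates $\beta_{jk}=u_jv_k-u_kv_j$, taken in any basis of $\mathbb R^4$. For $Y=u\circ v$ we have

$$\beta_{jk}\beta_{lm}=Y_{jm}Y_{kl}-Y_{jl}Y_{km}. \tag{9}$$

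We use (9) to read these products as quadratic forms on all of $V$. No nonzero quadratic form vanishes on $\mathbb E$, because the ideal is generated by the cubics (1). So the matrix of the forms (9) is congruent to $\Omega(ee^T)$. It therefore suffices to write $f-\frac12f^\star\|E\|^2$ as a positive semidefinite form in $Y$ plus a positive semidefinite form in the $\beta_{jk}$.

### B. The noiseless kernel

We may assume $H^{-1}=\mathrm{diag}(g_1,g_2,g_3)$ with $0<g_1<g_2<g_3$. The kernel of the noiseless cost $f_0$ is spanned by the matrices $2H^{-1}[e_k]_\times$. In quaternion coordinates these are

$$\begin{aligned}W_1&=(g_2+g_3)\,1\circ\mathbf i+(g_3-g_2)\,\mathbf j\circ\mathbf k,\\ W_2&=(g_3+g_1)\,1\circ\mathbf j+(g_1-g_3)\,\mathbf k\circ\mathbf i,\\ W_3&=(g_1+g_2)\,1\circ\mathbf k+(g_2-g_1)\,\mathbf i\circ\mathbf j.\end{aligned}$$

Choose $s_1,s_3>0$ with $s_1^2(g_3^2-g_2^2)=s_3^2(g_2^2-g_1^2)$. Then

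$$Y_\pm=s_1W_1\pm s_3W_3=u_\pm\circ v_\pm,\qquad u_\pm=a_1\pm a_2\mathbf j,\quad v_\pm=a_3\mathbf i\pm a_4\mathbf k,$$

for some positive $a_1,\dots,a_4$. In the basis $(u_+,u_-,v_+,v_-)$, the only nonzero coordinate of $Y_+$ is $Y_{13}$, and that of $Y_-$ is $Y_{24}$. Also

$$W_2=\mathrm{diag}(b_1,-b_1,b_2,-b_2),\qquad b_1>0>b_2 .$$

Any kernel element with a nonzero $W_2$ component splits into two nonsingular 2×2 blocks, and so has rank four. Hence the zeros of $f_0$ are the normalized multiples of $Y_\pm$. They are nondegenerate, by the last part of the proof of Lemma 3.1.

The forms $\beta_{12}^2,\beta_{34}^2,\beta_{14}^2,\beta_{23}^2$ involve neither $Y_{13}$ nor $Y_{24}$, and $\beta_{14}^2(W_2)=b_1b_2<0$. So some combination $G$ of these four, with positive coefficients, is negative at $W_2$.

On $V/\langle Y_+,Y_-\rangle$, the form $f_0$ is positive semidefinite with kernel $\mathbb RW_2$. Hence we can fix $\varepsilon>0$ such that $f_0-\varepsilon G$ is positive definite on this quotient.

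### C. Perturbation

Let $f$ be close to $f_0$. It has a local minimizer near each of the two zeros. One of them is global; call it $Y_+'$, the other case being symmetric.

Take a linear form $\ell$ of bounded norm with $\ell(Y_+')=0$ and $\ell(Y_-)=1$. For a suitable $\tau\ge0$, which tends to zero as $f\to f_0$, the form

$$F=f-\tfrac12f^\star\|E\|^2-\tau\ell^2$$

also has local minimum zero at a point $Y_-'$ near the other zero. So $F$ and its differential along the cone vanish at both $Y_\pm'$.

Factor $Y_\pm'\propto u_\pm'\circ v_\pm'$, with factors close to $u_\pm,v_\pm$, and use these as the new basis. The tangent space of the cone at $Y_+'$ is $Y_{22}=Y_{24}=Y_{44}=0$. At $Y_-'$ it is $Y_{11}=Y_{13}=Y_{33}=0$. Therefore the terms of $F$ that involve $Y_{13}$ or $Y_{24}$ are a combination of

$$Y_{13}Y_{22},\quad Y_{13}Y_{44},\quad Y_{13}Y_{24},\quad Y_{24}Y_{11},\quad Y_{24}Y_{33},$$

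with coefficients tending to zero as $f\to f_0$. By (9), up to sign and terms free of $Y_{13},Y_{24}$, these five monomials equal

$$\beta_{12}\beta_{23},\quad\beta_{14}\beta_{34},\quad\beta_{12}\beta_{34},\quad\beta_{12}\beta_{14},\quad\beta_{23}\beta_{34}.$$

Let $\Delta$ be the corresponding small combination of these products, and read $G$ in the new basis. Then

$$f-\tfrac12f^\star\|E\|^2=\tau\ell^2+(F-\Delta-\varepsilon G)+(\varepsilon G+\Delta).$$

The middle term is a form on $V/\langle Y_+',Y_-'\rangle$ close to $f_0-\varepsilon G$, so it is positive semidefinite. The last term is a positive definite form in $\beta_{12},\beta_{34},\beta_{14},\beta_{23}$. This is the required certificate, and Theorem 3.3 follows. ∎

## VI. Conclusion

For noiseless correspondences in general position, we have determined when a data-independent semidefinite relaxation of the RPp can stay tight under small changes of the data matrix. Multiple and coalescing solutions are not by themselves an obstacle. The only unstable instances are pure rotations and umbilic approaches, and no increase in the size of the relaxation repairs them. For planar scenes whose homography has distinct singular values, the 15×15 adjugate relaxation is enough.

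The results are qualitative. We have not bounded the level $m$, the radius of tightness, or the probability and size of the gap in Theorem 3.2, which may lie below the tolerance of a numerical solver. Quantifying these remains open, as does the design of small certifiers with data-dependent constraints for the two unstable families.

## References

[1] M. García-Salguero and J. González-Jiménez. A sufficient condition of optimality for the relative pose problem between cameras. *SIAM J. Imaging Sciences*, 2021.

[2] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*. Cambridge University Press, 2003.

[3] J. Briales, L. Kneip, and J. González-Jiménez. A certifiably globally optimal solution to the non-minimal relative pose problem. In *CVPR*, 2018.

[4] J. Zhao. An efficient solution to non-minimal case essential matrix estimation. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2020. arXiv:1903.09067.

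[5] M. García-Salguero, J. Briales, and J. González-Jiménez. Certifiable relative pose estimation. *Image and Vision Computing*, 109:104142, 2021.

[6] M. García-Salguero, J. Briales, and J. González-Jiménez. A tighter relaxation for the relative pose problem between cameras. *J. Mathematical Imaging and Vision*, 64:493–505, 2022.

[7] J. Tirado-Garín and J. Civera. From correspondences to pose: non-minimal certifiably optimal relative pose without disambiguation. In *CVPR*, 2024.

[8] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas. On the local stability of semidefinite relaxations. *Mathematical Programming*, 193, 2022.

[9] M. Marshall. Representations of non-negative polynomials, degree bounds and applications to optimization. *Canadian J. Mathematics*, 61, 2009.

[10] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146, 2014.

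[11] S. Maybank. *Theory of Reconstruction from Image Motion*. Springer, 1993.

[12] L. Brynte, V. Larsson, J. P. Iglesias, C. Olsson, and F. Kahl. On the tightness of semidefinite relaxations for rotation estimation. *J. Mathematical Imaging and Vision*, 64, 2022.

[13] C. Scheiderer. Spectrahedral shadows. *SIAM J. Applied Algebra and Geometry*, 2, 2018.

[14] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Applied Algebra and Geometry*, 2, 2018.

[15] D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Mathematische Annalen*, 32:342–350, 1888.

[16] G. Fløystad, J. Kileel, and G. Ottaviani. The Chow form of the essential variety in computer vision. *J. Symbolic Computation*, 86, 2018.

[17] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optimization*, 11:796–817, 2001.

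[18] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.

[19] C. W. Scherer and C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Mathematical Programming*, 107:189–211, 2006.
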